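\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

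\title{A Sharp Observer-Gain Threshold for Single-Rate Prescribed-Time Generalized Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that must reach a generalized Nash equilibrium (GNE) by a deadline act on estimates of one another's decisions, and the observer that supplies these estimates has to keep up. The prescribed-time algorithm of Mudrik, Kaminer, Kragelund, and Clark ensures this by making the ratio of the observer gain to the optimization gain start large and diverge. This paper determines how small the ratio can be when it is held constant. Let $-\rho$ bound from below the curvature of the algorithm's merit function around a compact sublevel set, and let $\tau$ be the largest mean hitting time of the connected undirected communication graph. For smooth strongly monotone games, every ratio above $\rho\tau$ gives convergence at the deadline from an explicit region, provided the dual-consensus gain meets an explicit sufficient condition. The main result is a matching worst-case lower bound. On every such graph and for every ratio below $\rho\tau$, there is a game that meets all the other hypotheses and whose closed loop, in logarithmic time, has an attracting limit cycle. All agents in this game minimize the same strongly convex cost. Finally, a diverging ratio does not remove the need for gain conditions: for every choice of the original multi-rate gains, an explicit two-player game has an initial state that meets the original sublevel condition and from which the decisions tend to infinity at the deadline.
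\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{N}{etworks} of agents that compete for shared resources are commonly modeled as generalized Nash equilibrium (GNE) problems~\cite{facchinei}. When communication is limited to neighbors, an agent cannot see most of the decisions that enter its cost and constraints. It must estimate them while they change, and the designer must decide how much faster estimation should run than optimization.

The usual answer is a sufficient condition. Schemes built on leader-following observers~\cite{ye,zou} take the observer fast enough for its errors to be treated as a perturbation. Monotonicity arguments~\cite{gadjov,bianchi} give explicit gains in terms of the Lipschitz and monotonicity constants of the game and the algebraic connectivity of the graph, and adaptive laws~\cite{depersis,bianchi} find an adequate gain online. These methods converge asymptotically.

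Prescribed-time control~\cite{song} meets a deadline $T$ by using gains that are singular at $T$. Mudrik \emph{et al.}~\cite{mudrik} brought this approach to distributed GNE seeking. Their agents descend a common merit function, the optimization Lyapunov function (OLF) of~\cite{olf}, and each evaluates it at its own estimate. The optimization gain grows like $(T-t)^{-1}$, while the observer and dual-consensus gains grow like $(T-t)^{-\gamma_c}$ with $\gamma_c>1$. The convergence theorem~\cite[Thm.~5.1]{mudrik} also requires the coefficients of the faster gains to exceed thresholds that are not computed. General converse results show that prescribed-time gains must be non-integrable~\cite{abdelaal} and that a class of such designs is fragile under noise~\cite{aldana}. They do not address the relative speed of the layers, so they leave open how much of this separation is needed.

This paper finds the exact worst-case answer for a constant observer-to-optimization ratio $\alpha$, which is the case $\gamma_c=1$. The threshold is $\rho\tau$. Here $\rho$ bounds the negative curvature of the OLF around the operating sublevel set, and $\tau$ is the largest mean hitting time of the graph, which is assumed undirected and connected.

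The contributions are threefold. First, we prove convergence at $T$ from an explicit region when $\alpha>\rho\tau$ and the dual-consensus ratio exceeds $\rho$ divided by the algebraic connectivity (Theorem~\ref{thm:upper}). Neither condition involves an upper bound on curvature or a Polyak-{\L}ojasiewicz constant. Second, and mainly, we show on every graph that $\rho\tau$ cannot be replaced by a smaller number (Theorem~\ref{thm:lower}). Below it, a suitable game with a common strongly convex cost keeps oscillating up to the deadline from an open set of initial states. Third, we show by a two-player example that the gain thresholds cannot be dropped from the theorem of~\cite{mudrik}, for any $\gamma_c>1$ (Theorem~\ref{thm:escape}). Table~\ref{tab:comparison} compares the gain conditions.

Several of our tools come from other settings. Adding a Laplacian energy to the sum of local objective values is standard for decentralized gradient descent~\cite{yuan}. Building a convex function from prescribed values and gradients is the basis of performance estimation~\cite{taylor}. Cycles have been used to prove lower bounds for the heavy-ball method~\cite{goujaud} and for gradient descent-ascent with a small time-scale ratio~\cite{ha}. The new steps here are the hitting-time inequality~\eqref{eq:hitting}, a rotating solution that attains it in the limit, and the realization of the resulting nonconvex function as the OLF of an actual game (Lemma~\ref{lem:realize}).

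\begin{table}[t]
\centering
\caption{Conditions on the ratio of the estimation gain to the optimization gain.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l c c c}
\hline
\textbf{Feature} & \cite[Alg.~1]{bianchi} & \cite{mudrik} & \textbf{This paper}\\
\hline
Feedback & Pseudo-gradient & OLF gradient & OLF gradient\\
Convergence & Asymptotic, global & Prescribed-time, regional & Prescribed-time, regional\\
Gain ratio & Constant & Diverging & Constant\\
Threshold & Explicit & Not computed & $\rho\tau$\\
Matching lower bound & Not given & Not given & Worst case, on every graph\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:architecture} recalls the controller. Section~\ref{sec:upper} proves convergence above the threshold, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:escape} treats the multi-rate schedule, and Section~\ref{sec:conclusion} concludes.

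\section{Problem Formulation}
\label{sec:formulation}

There are $N\ge2$ agents on a graph with weights $a_{il}\ge0$ and Laplacian $\Lap$. Agent $i$ chooses $\bx_i\in\R^{n_i}$ to minimize $J_i(\bx)$, where $\bx=\col(\bx_1,\dots,\bx_N)$, subject to the shared constraints $A\bx=\mathbf b$ and $\bg(\bx)\le\mathbf0$. The equality constraints may be absent. Norms and inner products are Euclidean for vectors and Frobenius for matrices, and smooth means $C^\infty$.

\begin{assumption}[Graph]\label{ass:graph}
The graph is undirected and connected.
\end{assumption}

\begin{assumption}[Game]\label{ass:game}
The functions $J_i$ and $\bg$ are smooth. The pseudo-gradient $\bF=\col(\nabla_{\bx_1}J_1,\dots,\nabla_{\bx_N}J_N)$ is strongly monotone with modulus $m_F>0$. Each $g_j$ is convex, and $A$ has full row rank. The feasible set is bounded and contains a point with $\bg<\mathbf0$.
\end{assumption}

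These are the assumptions of~\cite{mudrik}, with $C^2$ data replaced by smooth data. Write $\lambda_2$ for the smallest positive eigenvalue of $\Lap$, $\Lap^+$ for its pseudoinverse, and $\Pi=I-\one\one^\top/N=\Lap^+\Lap$. The graph parameter of this paper is
\begin{equation}\label{eq:tau}
\tau=\max_j\tau_j,\qquad \tau_j=N\Lap^+_{jj}.
\end{equation}
A random walk that jumps from $i$ to $l$ at rate $a_{il}$ reaches $j$ from $i$ in expected time $N(\Lap^+_{jj}-\Lap^+_{ij})$. Thus $\tau_j$ is the mean hitting time of $j$ from a uniformly random start. With unit weights, $\tau$ equals $(N-1)/N$ on the complete graph, $(N^2-1)/12$ on the ring, and $(N-1)(2N-1)/6$ on the path.

Fix a smoothing parameter $\epsilon>0$. Collect the multipliers in $\bnu=\col(\bm\lambda,\bm\mu)$ and put $\bz=\col(\bx,\bnu)$. The OLF of~\cite{mudrik,olf} is
\begin{equation}\label{eq:V}
V=\tfrac12\|\bS\|^2,\qquad
\bS=\begin{bmatrix}\bS_1\\ \bS_2\\ \bS_3\end{bmatrix}
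=\begin{bmatrix}\bF(\bx)+\nabla\bg(\bx)^\top\widetilde{\bm\lambda}+A^\top\bm\mu\\ A\bx-\mathbf b\\ \Phi_\epsilon(\bm\lambda,-\bg(\bx))\end{bmatrix},
\end{equation}
where $\widetilde\lambda_j=\frac12\bigl(\lambda_j+(\lambda_j^2+\epsilon^2)^{1/2}\bigr)$ and $\Phi_\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon^2}-a-b$ acts componentwise. Let $\Omega_c=\{V\le c\}$, and let $c^*$ be the supremum of the levels $c$ for which $\Omega_c$ is compact. We use three facts from~\cite[Sec.~III and App.~I]{mudrik}. The Jacobian $\nabla\bS$ is everywhere nonsingular, $c^*>0$, and $\bS$ has a unique zero $\bz^*$. This zero is the $\epsilon$-approximate variational GNE that the algorithm seeks.

Our examples meet the boundedness requirement of Assumption~\ref{ass:game} through one constraint with large slack.

\begin{lemma}[Slack Constraint]\label{lem:slack}
Let the costs be as in Assumption~\ref{ass:game}. Let $h\ge0$ be smooth, convex, and coercive with $h(\mathbf0)=0$, and let the only constraint be $g=h-M\le0$ with $M>0$. Then Assumption~\ref{ass:game} holds. For each $c>0$ and all sufficiently large $M$, we have $c<c^*$, and on $\Omega_c$
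\[
\|\bx\|\le r_c:=\frac{\sqrt{2c}+\|\bF(\mathbf0)\|}{m_F},\qquad |\lambda|\le\sqrt{2c}+1 .
\]
\end{lemma}
Appendix~\ref{app:slack} gives the proof.

\section{Distributed Control Architecture}
\label{sec:architecture}

\subsection{Closed-Loop Dynamics}

Agent $i$ holds $\by_i=\col(\by_{i1},\dots,\by_{iN},\bnu_i)$. Here $\by_{ii}=\bx_i$ is its own decision, $\by_{ij}$ is its estimate of $\bx_j$, and $\bnu_i$ is its copy of the multipliers. The controller of~\cite{mudrik} is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot\bx_i&=-\sigma(t)\nabla_{\bx_i}V(\by_i),\label{eq:loop_x}\\
\dot\by_{ij}&=-\xi(t)\textstyle\sum_l a_{il}(\by_{ij}-\by_{lj}),\qquad j\ne i,\label{eq:loop_y}\\
\dot\bnu_i&=-\sigma(t)\nabla_{\bnu}V(\by_i)-\kappa(t)\textstyle\sum_l a_{il}(\bnu_i-\bnu_l),\label{eq:loop_nu}
\end{align}
\end{subequations}
with gains
\begin{equation}\label{eq:gains}
\sigma=\frac{\mu_c}{T-t},\qquad \xi=k_o+c_o\Bigl(\frac T{T-t}\Bigr)^{\gamma_c},\qquad \kappa=k_d\Bigl(\frac T{T-t}\Bigr)^{\gamma_c}.
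\end{equation}
We follow the form of the closed loop used in the proof of~\cite[Thm.~5.1]{mudrik}. There each agent evaluates $V$ at its primal estimate and its own multipliers, and the factor $N$ in the dual update cancels the factor $1/N$ from averaging. Estimates of other agents' multipliers then do not enter the feedback, and we omit them.

Let $Y=[X\ \ \Lambda]$ be the matrix with rows $\by_i^\top$, split into its primal and dual columns. Bars denote averages over the agents. The theorem of~\cite{mudrik} asserts convergence at $T$ when $\gamma_c>1$, when $c_o$ and $k_d$ are large enough, and when
\begin{equation}\label{eq:W}
W:=V(\bx,\bar\bnu)+\tfrac12\ip X{\Lap X}+\tfrac{k_d}2\ip\Lambda{\Lap\Lambda}
\end{equation}
is initially below $c^*$. In~\eqref{eq:W} the omitted estimates are taken to be initially exact.

\subsection{The Single-Rate Schedule}

The logarithmic time $s=\mu_c\ln(T/(T-t))$ maps $[0,T)$ onto $[0,\infty)$. A prime on a time-dependent quantity denotes $d/ds$. In this time the gains $(\sigma,\xi,\kappa)$ in~\eqref{eq:loop} become $(1,\alpha,\beta)$, where
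\[
\alpha=\xi/\sigma,\qquad \beta=\kappa/\sigma .
\]
We call the schedule \emph{single-rate} if $\alpha$ and $\beta$ are positive constants. This is~\eqref{eq:gains} with $\gamma_c=1$ and $k_o=0$, so that $\alpha=c_oT/\mu_c$ and $\beta=k_dT/\mu_c$. The closed loop is then autonomous in $s$. The exponent cannot be lowered further. For $\gamma_c<1$ the gain $\xi$ is integrable, so the observer cannot remove a nonzero error by time $T$ even when the tracked decision is at rest (cf.~\cite{abdelaal}).

\section{Convergence Above the Threshold}
\label{sec:upper}

\subsection{Convergence Result}

\begin{assumption}[Curvature]\label{ass:curv}
The level $c\in(0,c^*)$ and the number $\rho\ge0$ are such that $\nabla^2V\succeq-\rho I$ at every point within distance $r=\sqrt{2c\tau/\alpha}$ of $\Omega_c$.
\end{assumption}

By compactness, such a $\rho$ exists for every $c<c^*$, and it remains valid when $\alpha$ is increased. Since $\nabla^2V=\nabla\bS^\top\nabla\bS+\sum_lS_l\nabla^2S_l$, where $S_l$ runs over the entries of $\bS$, only the second term can make $\rho$ positive. Define
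\begin{align}
D&=V(\bar\by)+\frac\alpha{2N}\ip Y{\Lap Y},\label{eq:D}\\
E&=\frac1N\Bigl(\sum_iV(\by_i)+\frac\alpha2\ip Y{\Lap Y}+\frac\beta2\ip\Lambda{\Lap\Lambda}+\rho\|\Pi X\|^2\Bigr).\label{eq:E}
\end{align}
If all agents start from the same point $\bz(0)$, then $D(0)=E(0)=W(0)=V(\bz(0))$.

\begin{theorem}[Single-Rate Convergence]\label{thm:upper}
Let Assumptions~\ref{ass:graph}, \ref{ass:game}, and~\ref{ass:curv} hold, and use a single-rate schedule with
\begin{equation}\label{eq:threshold}
\alpha>\rho\tau,\qquad \beta>\rho/\lambda_2 .
\end{equation}
There is $\gamma>0$ such that every solution of~\eqref{eq:loop} with $D(0)<c$ and $E(0)<c$ is bounded on $[0,T)$ and satisfies
\[
D(t)\le E(t)\le E(0)(1-t/T)^\gamma .
\]
In particular, $\by_i(t)\to\bz^*$ as $t\to T^-$ for every $i$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof has four steps. The first three hold on the compact set $\mathcal D=\{Y:D\le c\}$, and the fourth shows that the solution stays there.

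\subsubsection*{Step 1: Consequences of the Curvature Bound}
Since $\Pi=\Lap^+\Lap$, the Cauchy-Schwarz inequality gives
\[
\|\by_i-\bar\by\|^2\le\Lap^+_{ii}\ip Y{\Lap Y}\le r^2
\]
on $\mathcal D$. Also $\bar\by\in\Omega_c$. Hence all the $\by_i$ lie in one ball on which $V+\frac\rho2\|\cdot\|^2$ is convex. Let $P$ be the matrix with rows $\nabla V(\by_i)^\top$. Monotonicity of the gradient along each edge, and Jensen's inequality, give
\begin{equation}\label{eq:weak}
\ip P{\Lap Y}\ge-\rho\ip Y{\Lap Y},\qquad \sum_iV(\by_i)\ge NV(\bar\by)-\frac\rho2\|\Pi Y\|^2 .
\end{equation}
The second inequality and $\beta\lambda_2>\rho$ imply $E\ge D$ on $\mathcal D$.

\subsubsection*{Step 2: An Energy Identity}
Let $p$, $q$, and $v$ be corresponding entries of $P$, $\Lap Y$, and $Y'$. In a primal column, either $v=-p$ or $v=-\alpha q$. In both cases
\[
(p+\alpha q)v=-v^2-\alpha pq .
\]
In a dual column $v=-p-\beta q$, so
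\[
(p+\alpha q+\beta q)v=-v^2-\alpha pq-\alpha\beta q^2 .
\]
Put $E_0=NE-\rho\|\Pi X\|^2$. Summing over all entries yields
\[
E_0'=-\|Y'\|^2-\alpha\ip P{\Lap Y}-\alpha\beta\|\Lap\Lambda\|^2 .
\]
By~\eqref{eq:weak} and $\lambda_2\ip\Lambda{\Lap\Lambda}\le\|\Lap\Lambda\|^2$,
\begin{equation}\label{eq:E0}
E_0'\le-\|Y'\|^2+\alpha\rho\ip X{\Lap X}-\alpha(\beta-\rho/\lambda_2)\|\Lap\Lambda\|^2 .
\end{equation}

\subsubsection*{Step 3: The Hitting-Time Inequality}
Let $\bu\in\R^N$ be a column of $X$ that belongs to the decision of agent $j$. By~\eqref{eq:loop_y}, only entry $j$ of $\bu'+\alpha\Lap\bu$ can be nonzero. Summing the entries identifies it:
\begin{equation}\label{eq:column}
\bu'+\alpha\Lap\bu=(\one^\top\bu')\,\be_j ,
\end{equation}
where $\be_j$ is the $j$th unit vector. Evaluating the quadratic form of $\Lap^+$ on both sides gives
\begin{equation}\label{eq:hitting}
\alpha^2\bu^\top\Lap\bu+\alpha\bigl(\|\Pi\bu\|^2\bigr)'+(\bu')^\top\Lap^+\bu'=(\one^\top\bu')^2\Lap^+_{jj}\le\tau\|\bu'\|^2 .
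\end{equation}
Drop the third term on the left, multiply by $\rho/\alpha$, sum over the columns, and add the result to~\eqref{eq:E0}. This gives
\begin{equation}\label{eq:dissipation}
NE'\le-(1-\rho\tau/\alpha)\|Y'\|^2-\alpha(\beta-\rho/\lambda_2)\|\Lap\Lambda\|^2 .
\end{equation}

\subsubsection*{Step 4: Confinement and Rate}
While the solution is in $\mathcal D$, we have $D\le E\le E(0)<c$. It therefore never reaches $\{D=c\}$, and it exists for all $s\ge0$.

Put $\Delta=\|Y'\|+\|\Lap\Lambda\|$, and let $C$ denote constants that are uniform on $\mathcal D$. Equation~\eqref{eq:column} gives $\|\Pi Y\|\le C\Delta$. Equations~\eqref{eq:loop_x} and~\eqref{eq:loop_nu} and the local Lipschitz continuity of $\nabla V$ then give $\|\nabla V(\bar\by)\|\le C\Delta$. Since $\nabla V=\nabla\bS^\top\bS$ and $\nabla\bS$ is nonsingular on the compact set $\Omega_c$, we have $V(\bar\by)\le C\|\nabla V(\bar\by)\|^2$. Taylor expansion at $\bar\by$ gives
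\[
E\le V(\bar\by)+C\|\Pi Y\|^2\le C\Delta^2 .
\]
By~\eqref{eq:threshold} and~\eqref{eq:dissipation}, $E'\le-\gamma E/\mu_c$ for some $\gamma>0$, which is the stated decay. Finally, $D\to0$ implies $\Pi Y\to0$ and $\bar\by\to\bz^*$. \hfill$\blacksquare$

\section{A Matching Lower Bound}
\label{sec:lower}

\subsection{Main Result}

\begin{theorem}[Limit Cycles Below the Threshold]\label{thm:lower}
Let the graph satisfy Assumption~\ref{ass:graph}, and let $\rho>0$, $0<\alpha<\rho\tau$, and $\beta>0$. There are a game and a level $c$ with the following properties.
\begin{enumerate}
\item[(i)] Assumptions~\ref{ass:game} and~\ref{ass:curv} hold. Each agent has at most three decision variables, all costs equal one strongly convex function, and there is one constraint.
\item[(ii)] In the time $s$, the single-rate closed loop has a nonconstant, orbitally asymptotically stable periodic solution on which $D$, $E$, and $W$ are below $c$.
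\item[(iii)] For a nonempty open set of initial states with $D,E,W<c$, the decision $\bx(t)$ has no limit as $t\to T^-$.
\end{enumerate}
\end{theorem}

Thus the observer condition in~\eqref{eq:threshold} cannot be weakened on any graph, however large the dual gain is. The constraint only serves to bound the feasible set. Without it the cycle is still attracting, $V$ is coercive, and $\nabla^2V\succeq-\rho I$ holds on the whole space.

We identify $\R^2$ with $\Cx$, write $\ii$ for the imaginary unit, and use the real inner product $\ip\bu\bx=\re(\bu\herm\bx)$ on $\Cx^N$. A function or set is \emph{invariant} if it is unchanged by all rotations $\bx\mapsto e^{\ii\varphi}\bx$. The gradient of an invariant function rotates with its argument.

We will first produce a cycle for an abstract function $V_0$ in place of $V$. This function need not be an OLF, and it may have many critical points. The next lemma repairs this at the cost of one more variable.

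\begin{lemma}[Realization as an OLF]\label{lem:realize}
Let $B>0$ and $0<\rho_1<\rho$. Let $V_0=\frac12B^2\|\bx\|^2+\phi(\bx)$ on $\Cx^N$, where $\phi$ is smooth, invariant, and compactly supported, and suppose $\nabla^2V_0\succeq-\rho_1I$. Let $\mathcal C$ be a compact invariant set on which
\begin{equation}\label{eq:outward}
\|\nabla V_0(\bx)\|^2<B^2\ip{\nabla V_0(\bx)}\bx .
\end{equation}
There are $\Gamma_0>0$ and, for all large $R$, smooth strongly convex functions $f_R(\bx,v)$ on $\Cx^N\times\R$, invariant in $\bx$, such that $V_R=\frac12\|\nabla f_R\|^2$ satisfies:
\begin{enumerate}
\item[(a)] $\nabla^2V_R\succeq-\rho I$ everywhere;
\item[(b)] $V_R(\bx,0)=V_0(\bx)+R^2/2$ for all $\bx$, and $\partial_vV_R(\bx,0)=0$ for $\bx\in\mathcal C$;
\item[(c)] $\nabla^2V_R(\bx,0)\to\diag(\nabla^2V_0(\bx),\Gamma_0)$ as $R\to\infty$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:realize} gives the proof.

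\subsection{Proof of Theorem~\ref{thm:lower}}

The proof has five steps: (1) a slowly rotating solution of the observer, (2) gradients that sustain it, (3) a term that makes it attracting, (4) assembly into one cost function, and (5) addition of the constraint. Until Step~4, each agent has one complex decision $x_i$.

Number the agents so that $\tau_1=\tau$, and fix $\alpha/\tau<\rho_0<\rho_1<\rho$. Put $\ell_1=1$ and $\ell_j=\eta$ for $j\ge2$, where $\eta\in(0,1)$ is so small that
\begin{equation}\label{eq:surplus}
\sum_j\ell_j^2\,(\rho_0\tau_j/\alpha-1)>0 .
\end{equation}
This is the only use of the hypothesis $\alpha<\rho\tau$. The remaining parameters are chosen in the order $\omega,\delta,K,B,R,c,M$.

\subsubsection*{Step 1: A Rotating Solution of the Observer}
For small $\omega>0$ let
\[
G=(\ii\omega I+\alpha\Lap)^{-1}=\frac{\one\one^\top}{\ii\omega N}+\frac{\Lap^+}\alpha+O(\omega),\qquad \hat y_{ij}=\ell_j\frac{G_{ij}}{G_{jj}} .
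\]
The vectors $\hat\by_i=(\hat y_{ij})_j$ form a complex basis of $\Cx^N$, because $G$ is invertible. Each tends to $\bm\ell=(\ell_j)_j$ as $\omega\to0$. By the definition of $G$,
\begin{equation}\label{eq:rot}
\ii\omega\hat\by_i+\alpha\sum_la_{il}(\hat\by_i-\hat\by_l)=\frac{\ell_i}{G_{ii}}\,\be_i .
\end{equation}
Hence
\begin{equation}\label{eq:cycle}
\by_i(s)=e^{\ii\omega s}\hat\by_i
\end{equation}
solves the observer equations, with $x_i(s)=e^{\ii\omega s}\ell_i$. It also solves the decision equations if agent $i$ descends an invariant function whose gradient at $\hat\by_i$ has $i$th entry $-\ii\omega\ell_i$.

\subsubsection*{Step 2: Convex Interpolation}
Since $1/G_{ii}=\ii\omega N+\omega^2N\tau_i/\alpha+O(\omega^3)$,
\[
d_i:=\frac{(\rho_0+\ii\omega)\ell_i^2}{G_{ii}}=N\ell_i^2\bigl[\ii\omega\rho_0+\omega^2(\rho_0\tau_i/\alpha-1)\bigr]+O(\omega^3).
\]
Define the real numbers
\[
b_i=\frac{\im d_i}\omega,\qquad \varsigma=\frac{\sum_i\re d_i}{\alpha\sum_i\Lap_{ii}} .
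\]
As $\omega\to0$, $b_i\to N\rho_0\ell_i^2>0$, and $\varsigma/\omega^2$ has a positive limit by~\eqref{eq:surplus}. The numbers $\re d_i-\alpha\varsigma\Lap_{ii}$ sum to zero. So there is $\bu\in\R^N$ with $\bu=O(\omega^2)$ and
\[
\alpha(\Lap\bu)_i+\alpha\varsigma\Lap_{ii}=\re d_i .
\]
Define $\bp_i\in\Cx^N$ by its products with the basis:
\[
\bp_i\herm\hat\by_i=b_i,\qquad \bp_i\herm\hat\by_l=b_i+u_l-u_i-\varsigma\quad(l\ne i).
\]
Multiplying~\eqref{eq:rot} by $\bp_i\herm$ turns its left side into $\ii\omega b_i+\alpha(\Lap\bu)_i+\alpha\varsigma\Lap_{ii}=d_i$. Comparison with the right side shows that
\begin{equation}\label{eq:pii}
(\bp_i)_i=(\rho_0-\ii\omega)\ell_i .
\end{equation}
Now consider the convex invariant quadratics
\[
q_i(\bx)=u_i+\frac{|\bp_i\herm\bx|^2-b_i^2}{2b_i}.
\]
They satisfy $q_i(\hat\by_i)=u_i$ and $\nabla q_i(\hat\by_i)=\bp_i$. For $l\ne i$ and small $\omega$,
\begin{equation}\label{eq:strict}
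q_l(\hat\by_i)=u_i-\varsigma+\frac{(u_i-u_l-\varsigma)^2}{2b_l}=u_i-\varsigma+O(\omega^4)<q_i(\hat\by_i).
\end{equation}
For small $\omega$ we also have
\begin{equation}\label{eq:radial}
\ip{\bp_1-\rho_0\hat\by_1}{\hat\by_1}=b_1-\rho_0\|\hat\by_1\|^2>0,
\end{equation}
because this quantity tends to $\rho_0(N-\|\bm\ell\|^2)>0$.

\subsubsection*{Step 3: Making the Cycle Attracting}
Define maps $\Psi_i:\Cx^N\to\Cx$ by
\[
\Psi_1(\bx)=\frac{|\hat y_{12}|}{\hat y_{12}}\,\varpi(|x_2|)\,x_2,\qquad \Psi_j(\bx)=\frac\eta{\hat y_{j1}}\,x_1\quad(j\ge2).
\]
Here $\varpi$ is smooth, compactly supported in $(0,\infty)$, and equal to the reciprocal of its argument near $|\hat y_{12}|$. Each $\Psi_i$ commutes with rotations, has bounded first and second derivatives, does not depend on $x_i$, and satisfies $\Psi_i(\hat\by_i)=\ell_i$. For $\delta,K>0$ set
\begin{equation}\label{eq:Ui}
U_i(\bx)=q_i(\bx)-\frac{\rho_0}2\|\bx\|^2+\frac\delta K\Bigl(\sqrt{1+K^2|x_i-\Psi_i(\bx)|^2}-1\Bigr).
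\end{equation}
The last term is a convex $\delta$-Lipschitz function of $x_i-\Psi_i(\bx)$. It therefore lies between $0$ and $\delta|x_i-\Psi_i(\bx)|$, and its Hessian is at least $-C\delta I$ with $C$ independent of $\delta$ and $K$. Its value and gradient vanish at $\hat\by_i$. By~\eqref{eq:strict}, once $\omega$ is fixed we can choose $\delta$ so that, for every $K$,
\begin{equation}\label{eq:Uprops}
\nabla^2U_i\succeq-\rho_1I,\qquad \nabla U_i(\hat\by_i)=\bp_i-\rho_0\hat\by_i,\qquad U_l(\hat\by_i)<U_i(\hat\by_i)\quad(l\ne i).
\end{equation}

Consider the auxiliary closed loop in which agent $i$ uses $U_i$ in place of $V$. By~\eqref{eq:pii} and~\eqref{eq:Uprops}, it has the solution~\eqref{eq:cycle}. In the rotating coordinates $e^{-\ii\omega s}\by_i$ the system is still autonomous, and this solution is an equilibrium. Say that a real linear system has \emph{property (H)} if all its eigenvalues but at most one, counted with multiplicity, have negative real part. This property persists under small perturbations. We show that the linearization at the equilibrium has it.

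Denote variations by tildes, and put $w_i=\tilde x_i-d\Psi_i(\hat\by_i)\tilde\by_i$. The last term of~\eqref{eq:Ui} contributes $-\delta Kw_i$ to $\tilde x_i'$, and nothing else in the linearization depends on $K$. In the variables $(\tilde y_{ij})_{i\ne j}$ and $(w_i)_i$, the system matrix therefore has the form
\[
\begin{bmatrix}\mathcal M(\omega)&O(1)\\O(1)&-\delta KI+O(1)\end{bmatrix}\qquad(K\to\infty),
\]
where $\mathcal M(\omega)$ is the matrix of the reduced system
\[
\tilde y_{ij}'=-\ii\omega\tilde y_{ij}-\alpha\sum_la_{il}(\tilde y_{ij}-\tilde y_{lj})\quad(i\ne j),\qquad \tilde y_{jj}=d\Psi_j(\hat\by_j)\tilde\by_j .
\]
As $K\to\infty$, the real parts of $2N$ eigenvalues tend to $-\infty$, and the other eigenvalues tend to those of $\mathcal M(\omega)$~\cite[Ch.~2]{kokotovic}.

The matrix $\mathcal M(\omega)$ does not depend on $\delta$ or $K$, and it has a limit $\mathcal M(0)$ as $\omega\to0$. In the variables $\theta_{ij}=\tilde y_{ij}/\ell_j$, the limiting system is
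\[
\theta_{ij}'=-\alpha\sum_la_{il}(\theta_{ij}-\theta_{lj})\quad(i\ne j),\qquad \theta_{11}=\ii\im\theta_{12},\qquad \theta_{jj}=\theta_{j1}\quad(j\ge2).
\]
Its real and imaginary parts decouple. For the real parts, column $1$ is anchored at zero, and the other columns are anchored at entries of column $1$. This is a block triangular system whose diagonal blocks are $-\alpha$ times principal submatrices of $\Lap$ of order $N-1$. These submatrices are positive definite, so the system is Hurwitz.

The imaginary parts obey a consensus system on the nodes $(i,j)$ with $i\ne j$. Draw an arc from each node to the nodes that it listens to. Since the communication graph is connected, every node of a column $j\ge2$ has a directed path to $(j,1)$, and every node of column $1$ has a directed path to $(1,2)$. A consensus system with a node reachable from all the others has a simple zero eigenvalue, and its other eigenvalues have negative real part~\cite{ren}. Thus $\mathcal M(0)$ has property (H).

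We now fix $\omega$ so small that~\eqref{eq:strict} and~\eqref{eq:radial} hold and $\mathcal M(\omega)$ has property (H). We then fix $\delta$ as above, and $K$ so large that the full linearization has property (H).

\subsubsection*{Step 4: Assembly Into One Cost}
Let $U_0=\frac12B^2\|\bx\|^2-C_0$. The functions $U_1,\dots,U_N$ grow at most quadratically. By this and~\eqref{eq:radial}, we can choose $B$ so large that $U_0-U_i\to\infty$ as $\|\bx\|\to\infty$ for each $i\ge1$, and
\begin{equation}\label{eq:B}
\|\nabla U_1(\hat\by_1)\|^2<B^2\ip{\nabla U_1(\hat\by_1)}{\hat\by_1}.
\end{equation}
Then choose $C_0$ so that $U_0(\hat\by_i)<U_i(\hat\by_i)$ for each $i\ge1$.

Let $\operatorname{smax}$ be the regularized maximum~\cite[Ch.~I]{demailly}, obtained by convolving the maximum of $N+1$ variables with a smooth even probability density of small support. It is smooth and convex, and its gradient is a probability vector. It equals its largest argument when that argument exceeds the others by a margin, which tends to zero with the size of the support. Put
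\[
V_0=C_0+\operatorname{smax}(U_0,U_1,\dots,U_N).
\]
This function is invariant, and the chain rule gives $\nabla^2V_0\succeq-\rho_1I$. It equals $\frac12B^2\|\bx\|^2$ outside a compact set. For a small enough support, it equals $C_0+U_i$ near the circle $\mathcal C_i=\{e^{\ii\varphi}\hat\by_i:\varphi\in\R\}$. Hence the closed loop for $V_0$ coincides with the auxiliary loop near the orbit~\eqref{eq:cycle}.

By~\eqref{eq:B}, Lemma~\ref{lem:realize} applies with $\mathcal C=\mathcal C_1$. Give the new variable $v$ to agent $1$, and let every agent have the cost $f_R$. The pseudo-gradient $\nabla f_R$ is strongly monotone, and the OLF of the unconstrained game is $V_R$. Extend~\eqref{eq:cycle} by setting $v$ and all its estimates to zero. By part (b) of the lemma, this is a solution of the new closed loop. Only agent $1$ uses $\partial_vV_R$, and it evaluates this derivative on $\mathcal C_1\times\{0\}$.

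By part (c), the linearization in rotating coordinates tends as $R\to\infty$ to the direct sum of two systems. One is the linearization of Step~3. The other is $\tilde v'=-\Gamma_0\tilde v$ together with the observer of $\tilde v$, and it is Hurwitz. Fix $R$ so large that property (H) holds. The rotation has the same period $2\pi/\omega$ as the solution. So the Floquet multipliers are the numbers $e^{2\pi\varrho/\omega}$, where $\varrho$ runs over the eigenvalues of the linearization. One multiplier equals $1$, as for every nonconstant periodic solution of an autonomous system, and all the others lie in the open unit disc. Such a solution is orbitally asymptotically stable by the Andronov-Vitt theorem~\cite[Ch.~IX]{hartman}.

\subsubsection*{Step 5: Adding the Constraint}
From now on $\bx$ includes $v$. Choose $c$ larger than the values of $D$, $E$, and $W$ on the cycle, and let $r$ and $r_c$ be as in Assumption~\ref{ass:curv} and Lemma~\ref{lem:slack}. Take an open ball centered at the origin, of radius greater than $r_c+r$, that contains all the $\by_i(s)$ and $\bx(s)$ on the cycle. Let $h\ge0$ be smooth, convex, coercive, and zero on this ball, and impose $h-M\le0$. For $\bx$ in the ball,
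\[
V(\bx,\lambda)=V_R(\bx)+\tfrac12\Phi_\epsilon(\lambda,M)^2 .
\]
As $M\to\infty$, the last term tends to $\lambda^2/2$ in $C^2$ on bounded intervals. For large $M$ it is therefore convex on $|\lambda|\le\sqrt{2c}+1+r$. Lemma~\ref{lem:slack} and Lemma~\ref{lem:realize}(a) now give (i).

Near the cycle, the primal and dual dynamics decouple. The dual dynamics have the equilibrium $\lambda_i=\epsilon^2/(2M)$, at which $\Phi_\epsilon=0$. Its linearization $-(\partial_\lambda\Phi_\epsilon)^2I-\beta\Lap$ is Hurwitz. The cycle extended by these multipliers is thus orbitally asymptotically stable, and the values of $D$, $E$, and $W$ on it are unchanged. This proves (ii). Every solution that starts close enough to the cycle approaches it. Its limit set is invariant, so it is the whole cycle, on which $x_1$ traverses the unit circle. This proves (iii). \hfill$\blacksquare$

\section{Escape Under the Multi-Rate Schedule}
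\label{sec:escape}

For $\gamma_c>1$ the ratio $\alpha$ eventually exceeds every fixed number, which might suggest that $c_o$ and $k_d$ can be arbitrary. They cannot, because the state can move outward and meet ever larger negative curvature as $\alpha$ grows.

\subsection{A Two-Player Game}

Let $N=2$ and $a_{12}=1$. For scalar decisions, consider
\begin{equation}\label{eq:game}
J_i(\bx)=K\bigl(\tfrac12x_i^2+\tfrac34\sin(x_i-x_{3-i})\bigr),\qquad g(\bx)=\eta\bigl(\sqrt{1+\|\bx\|^2}-1\bigr)-M,
\end{equation}
with $K,\eta,M>0$. With $d=x_1-x_2$, the pseudo-gradient is $\bF=K(\bx+\frac34\cos d\,\one)$. It is globally Lipschitz, and the symmetric part of its Jacobian is $K\diag(1-\frac34\sin d,\,1+\frac34\sin d)\succeq\frac K4I$. Hence Assumption~\ref{ass:game} holds.

\begin{theorem}[Divergence at the Deadline]\label{thm:escape}
Let $\gamma_c>1$, $\mu_c>0$, and $K^2=5(\gamma_c-1)/\mu_c$. There is $\eta>0$, depending only on $K$ and $\epsilon$, with the following property. For all $T,c_o,k_d>0$ and $k_o\ge0$, there is an initial state, independent of $M$, from which the solution of~\eqref{eq:loop}--\eqref{eq:gains} for the game~\eqref{eq:game} satisfies $\|\bx(t)\|\to\infty$ as $t\to T^-$, for every $M>0$. For all large $M$, this initial state satisfies $W(0)<c^*$.
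\end{theorem}

For a fixed $M$, no observer and dual gains make this game globally convergent. For fixed gains, a large $M$ gives a failure inside the region $W(0)<c^*$.

\subsection{Proof of Theorem~\ref{thm:escape}}

\subsubsection*{Step 1: Reduced Dynamics}
The game is symmetric under exchange of the players. So the states with
\[
y_{12}=y_{21}=Z,\qquad x_1=x_2=Z+d,\qquad \lambda_1=\lambda_2=\lambda
\]
form an invariant set, where $\lambda_1$ and $\lambda_2$ are now the two multiplier copies. On this set,
\[
Z'=\alpha d,\qquad d'=-\partial_{x_1}V-\alpha d,\qquad \lambda'=-\partial_\lambda V,
\]
with $V$ evaluated at $(Z+d,Z,\lambda)$. The ratio is
\[
\alpha(s)=\frac T{\mu_c}\bigl(k_oe^{-s/\mu_c}+c_oe^{(\gamma_c-1)s/\mu_c}\bigr),\qquad\text{so}\qquad \alpha'\le\frac{K^2}5\,\alpha .
\]

\subsubsection*{Step 2: Estimates}
Let $\eta\le1$, and consider the region $\pi/2\le d\le\pi$, $|\lambda|\le Z$, $Z\ge1/\eta$. The implied constants below depend only on $K$ and $\epsilon$. In this region,
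\[
\nabla g=\tfrac\eta{\sqrt2}\one+O(\eta^2),\qquad \widetilde\lambda\nabla^2g=O(\eta),\qquad \bS_1=KZ\one+O(\eta Z),\qquad \max(g,0)=O(\eta Z).
\]
The complementarity residual $S_3=\sqrt{\lambda^2+g^2+\epsilon^2}-\lambda+g$ obeys
\begin{equation}\label{eq:S3}
-\lambda\le S_3\le2\max(-\lambda,0)+2\max(g,0)+\epsilon .
\end{equation}
So $S_3=O(Z)$, and $|\partial_{x_1}S_3|\le2\eta$. It follows that
\begin{equation}\label{eq:dprime}
d'=K^2Z\bigl(\tfrac32\sin d-1\bigr)-\alpha d+O(\eta Z).
\end{equation}
With $\varkappa=1-\lambda/\sqrt{\lambda^2+g^2+\epsilon^2}\in(0,2)$, the multiplier obeys
\[
\lambda'=-\frac{\partial\widetilde\lambda}{\partial\lambda}\bigl(\sqrt2\,\eta KZ+O(\eta^2Z)\bigr)+\varkappa S_3 .
\]
At $\lambda=-Z$ we have $\varkappa\ge1$ and $S_3\ge Z$, so $\lambda'\ge Z-O(\eta Z)$. At $\lambda=Z$ we have $\partial\widetilde\lambda/\partial\lambda\ge\frac12$ and $\varkappa S_3\le O(\eta^2Z)$. Indeed, $\varkappa\le(g^2+\epsilon^2)/(2Z^2)=O(\eta^2)$ if $g\ge0$, and $S_3\le\epsilon^2/(2Z)$ if $g\le0$. Fix $\eta$ so small that $\lambda'>0$ at $\lambda=-Z$, $\lambda'<0$ at $\lambda=Z$, and the error term in~\eqref{eq:dprime} is at most $K^2Z/4$ in absolute value.

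\subsubsection*{Step 3: Confinement and Conclusion}
Start from $d=3\pi/4$, $\lambda=0$, and $Z=\max\{1/\eta,\,7\alpha(0)/K^2\}$. While the solution is in the region, $Z$ increases and
\[
(K^2Z-7\alpha)'\ge K^2\alpha\,(\pi/2-7/5)>0,
\]
so $K^2Z\ge7\alpha$. At $d=\pi/2$, \eqref{eq:dprime} gives $d'\ge K^2Z/4-\pi\alpha/2>0$. At $d=\pi$ it gives $d'<0$. By Step~2, the solution cannot reach $|\lambda|=Z$ either. It therefore stays in the region. Since $\pi\alpha/2\le Z'\le\pi\alpha$, it exists for all $s\ge0$, and $Z\to\infty$.

The residual $\bS_1$ does not depend on $M$, and~\eqref{eq:S3} bounds $S_3$ uniformly in $M$. So $W(0)$ is bounded as $M\to\infty$, whereas $c^*\to\infty$ by Lemma~\ref{lem:slack}. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:conclusion}

This paper asked how much faster than the optimization layer the observer of~\cite{mudrik} must run. For single-rate schedules on a connected undirected graph, the worst-case threshold is $\rho\tau$, the negative curvature of the OLF times the largest mean hitting time. Above it, and with an adequate dual gain, the algorithm converges at the deadline from the region of Theorem~\ref{thm:upper}. Below it, the algorithm can be attracted to a cycle even though all agents share one strongly convex cost. A diverging ratio still needs a gain condition, since the state can otherwise escape to infinity.

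Three questions remain open. We have not settled the boundary case $\alpha=\rho\tau$. The dual condition $\beta>\rho/\lambda_2$ is proved sufficient only. Finally, the games of Theorem~\ref{thm:lower} are constructed with no bound on their conditioning, so a smaller ratio may suffice for a given game or for a well-conditioned class.

\appendices

\section{Proof of Lemma~\ref{lem:slack}}
\label{app:slack}

The origin is strictly feasible, and the feasible set is bounded because $h$ is coercive. Since $\widetilde\lambda>0$ and $\ip{\nabla h(\bx)}\bx\ge0$,
\[
\ip{\bS_1}\bx\ge m_F\|\bx\|^2-\|\bF(\mathbf0)\|\|\bx\| .
\]
Hence $\|\bx\|\le r_c$ on $\Omega_c$. The function $\Phi_\epsilon(\lambda,M-h(\bx))$ decreases in $\lambda$. For fixed $\lambda$ it tends to $-\lambda$ as $M\to\infty$, uniformly on $\|\bx\|\le r_c$. Applying this at $\lambda=\pm(\sqrt{2c}+1)$ shows that, for large $M$, the bound $|\Phi_\epsilon|\le\sqrt{2c}$ forces $|\lambda|\le\sqrt{2c}+1$. So $\Omega_c$ is compact. The same argument at level $c+1$ gives $c<c^*$. \hfill$\blacksquare$

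\section{Proof of Lemma~\ref{lem:realize}}
\label{app:realize}

In this appendix, primes denote derivatives of functions of one variable. All error terms refer to $R\to\infty$ and are uniform in $(\bx,v)$.

\emph{Construction.} Since $\nabla V_0=B^2\bx+\nabla\phi$, condition~\eqref{eq:outward} is equivalent to $-B\ip\bx{\nabla\phi}>\|\nabla\phi\|^2/B$. Let $\zeta:\Cx^N\to[0,1]$ be smooth and invariant, equal to $1$ on $\mathcal C$, and compactly supported in the open set where this inequality holds. Fix $\Gamma>\max\|\nabla\phi\|^2/B$, and put $\psi=-\zeta\,(\Gamma+B\ip\bx{\nabla\phi})$. Then $\Gamma+\psi$ is a convex combination of $\Gamma$ and $-B\ip\bx{\nabla\phi}$. By compactness there is $\Gamma_0\in(0,\Gamma)$ with
\begin{equation}\label{eq:margin}
\Gamma+\psi\ge\|\nabla\phi\|^2/B+2\Gamma_0\qquad\text{on }\Cx^N .
\end{equation}
For large $R$ define
\[
\phi_R=R\bigl(\sqrt{R^2+2\phi}-R\bigr),\qquad \psi_R=-\zeta\Bigl(\Gamma+\frac{B\ip\bx{\nabla\phi_R}}{1+\phi_R/R^2}\Bigr).
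\]
These functions are invariant, are supported in a fixed compact set, and tend to $\phi$ and $\psi$ with all derivatives.

Let $\chi:\R\to[-1,1]$ be smooth, with $0\le\chi'\le1$, $\chi'=0$ outside $[-1,1]$, and $\chi(v)=v$ for $|v|\le\frac12$. Put $\vartheta(v)=R^{3/4}\chi(v/R^{3/4})$. Then $0\le\vartheta'\le1$, and the $k$th derivative of $\vartheta$ is $O(R^{3(1-k)/4})$ for each $k\ge0$. Define $f_0$ by
\[
f_0(0)=0,\qquad f_0'(0)=R,\qquad f_0''(v)=R^{-2}\bigl(\Gamma+\Gamma_0\chi(Rv)+v^2/R\bigr),
\]
and set
\begin{equation}\label{eq:f}
f_R(\bx,v)=\frac B2\|\bx\|^2+f_0(v)+\frac{\vartheta(v)}R\,\phi_R(\bx)+\frac{\vartheta(v)^2}{2R^2}\,\psi_R(\bx).
\end{equation}

\emph{Strong convexity.} Multiply the last row and the last column of $\nabla^2f_R$ by $R$. The resulting matrix has the blocks
\begin{align*}
\nabla^2_{\bx}f_R&=BI+o(1),\\
R\,\partial_v\nabla_{\bx}f_R&=\vartheta'\nabla\phi+o(1),\\
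R^2\partial_v^2f_R&=\Gamma+\Gamma_0\chi(Rv)+v^2/R+R\vartheta''\phi_R+(\vartheta\vartheta')'\psi_R .
\end{align*}
For $|v|\le R^{3/4}/2$ we have $\vartheta(v)=v$, so the last block is at least $\Gamma+\psi-\Gamma_0-o(1)$. By~\eqref{eq:margin}, the Schur complement of the first block is then at least $\Gamma_0-o(1)$. For $|v|\ge R^{3/4}/2$ the last block is at least $R^{1/2}/4-O(R^{1/4})$, so the same bound holds. The off-diagonal block is bounded. Hence the matrix is uniformly positive definite, and $f_R$ is strongly convex for each large $R$.

\emph{Part (b).} At $v=0$,
\[
\nabla_{\bx}f_R=B\bx,\qquad \partial_vf_R=R+\phi_R/R=\sqrt{R^2+2\phi},
\]
which gives $V_R(\bx,0)=V_0(\bx)+R^2/2$. Moreover,
\[
\partial_vV_R(\bx,0)=\frac1R\Bigl(B\ip\bx{\nabla\phi_R}+(1+\phi_R/R^2)(\Gamma+\psi_R)\Bigr),
\]
and this vanishes wherever $\zeta=1$.

\emph{Parts (a) and (c).} The difference $\nabla_{\bx}f_R-B\bx$ tends to zero in $C^2$ and vanishes for $\bx$ outside a fixed compact set. Next,
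\[
\partial_vf_R=f_0'+Q/R,\qquad Q=\vartheta'\phi_R+\vartheta\vartheta'\psi_R/R .
\]
The function $Q$ is bounded in $C^2$, and $Q-\vartheta'\phi\to0$ in $C^2$. It is supported in $|v|\le R^{3/4}$, and on that interval $f_0'/R\to1$ in $C^2$. Therefore
\[
V_R=\tfrac12B^2\|\bx\|^2+\vartheta'(v)\phi(\bx)+\tfrac12f_0'(v)^2+o(1)\qquad\text{in }C^2 .
\]
Since $\vartheta''$ and $\vartheta'''$ tend to zero uniformly,
\begin{equation}\label{eq:hess}
\nabla^2V_R=\diag\Bigl((1-\vartheta')B^2I+\vartheta'\nabla^2V_0,\ \ (f_0'')^2+f_0'f_0'''\Bigr)+o(1).
\end{equation}
The first block is at least $-\rho_1I$. In the second block,
\[
f_0'f_0'''=\Gamma_0\chi'(Rv)\frac{f_0'}R+\frac{2vf_0'}{R^3}.
\]
The first term is nonnegative, because it is supported in $|v|\le1/R$, where $f_0'>0$. The second term is negative only if $v<0$ and $f_0'(v)>0$. Since $f_0''\ge v^2/R^3$, we have $f_0'(v)\le R-|v|^3/(3R^3)$ for $v<0$. So in that case $|v|\le2R^{4/3}$ and $f_0'\le R$, and the second term is at least $-4R^{-2/3}$. As $\rho_1<\rho$, \eqref{eq:hess} proves (a) for large $R$. At $v=0$ we have $\vartheta'=1$, and the second block equals $\Gamma_0+\Gamma^2R^{-4}$. This proves (c). \hfill$\blacksquare$

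\end{document}
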